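# Exact Trajectory Certificates against Adversarial Communication: The Optimal Ablation Budget for Continuously Masked Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses for communicating agents hide some incoming messages from the policy in order to survive the forgery of others. We determine how many messages must be hidden. We consider policies that take a weight in $[0,1]$ with each message, depend continuously on these weights, and ignore messages of weight zero. Suppose such a policy emits $d$ real numbers per step and reads the messages of the last $W$ steps.

We construct a defense against $C$ arbitrarily forged messages per step. Every defended trajectory is *exactly* a trajectory of the original policy on benign messages, with at most $(d+1)^W C$ messages per step down-weighted. The attacked reward is therefore at least the reward under worst-case down-weighting, which for $W\ge2$ may depend on future randomness. The budget is independent of the horizon and of the number of agents, and the environment is arbitrary.

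The budget is optimal. There is a task on which a policy always succeeds when at most $(d+1)^WC-1$ messages are down-weighted, while under $C$ forgeries every policy succeeds with probability tending to zero as the team grows. The main tool is a sequential topological central point theorem. The results are information-theoretic, and we bound the computation only for an approximate version with $W=1$ and Lipschitz policies.

## 1 Introduction

Agents in cooperative multi-agent reinforcement learning (MARL) see only part of the world, and they fill in the rest from their teammates' messages. After deployment, those messages can fail in two ways. A message may be weakened or lost, in which case the receiver knows what it is missing. Or it may be forged, in which case the receiver cannot tell it from a real one. A drone that loses a report about an obstacle has less information. A drone that receives a forged report can be steered into the obstacle.

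Sun et al. [1] introduced a certified defense that uses the first kind of failure against the second. Their Ablated Message Ensemble (AME) trains a policy on $k$ of the $n$ incoming messages. At test time it takes a vote, or a coordinate-wise median, over all $k$-subsets. The aim is for an attacked agent to act as it could have acted on benign messages alone. They ask whether this robustness can be had without giving up much natural performance. Three challenges remain.

**Challenge I: most communication is discarded.** The continuous-action certificate of AME needs $\binom{n-C}{k}>\frac12\binom nk$. This forces $k<(n\ln 2)/C$.

**Challenge II: the certified action need not be benign.** The median is only certified to lie in the bounding box of the benign actions. That box may contain actions the policy would never take. The reward certificate accordingly loses a term that depends on the smoothness of the environment.

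**Challenge III: policies remember.** If old messages are read again, each action may have a benign explanation although no single benign history explains the whole trajectory.

In this paper we determine the exact ablation budget at which all three challenges can be met, for policies that are continuous in a soft message mask. Let $d$ be the dimension of the policy's output and $W$ the length of its context window. The budget is $QC$, where
$$Q=(d+1)^W .$$
For example, take $n=29$, $C=3$, planar actions and $W=1$. AME certifies a bounding box for a policy that reads 5 messages. We certify an exact output of a policy that reads at least 20 messages at full weight.

Our contributions are as follows.

**(1)** For every continuously masked policy, we give a defense whose trajectory under $C$ forgeries per step equals a benign trajectory with at most $QC$ down-weighted messages per step (Theorem 4.5). This holds in every environment and over an infinite horizon. It gives a reward certificate with no loss relative to worst-case down-weighting.

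**(2)** We prove that $QC$ is optimal for all $d,W,C\ge1$ and $n\ge QC$ (Theorem 4.8). The lower bound holds against all defenses, including randomized ones that know the environment. At budget $QC-1$ the gap in reward can approach the entire reward range.

**(3)** We prove a sequential central point theorem (Theorem 4.4). Its one-step case follows from work of Yang [4] and Karasev [3, 5]. The new content is that values can be chosen online indefinitely, at a cost that depends on the window and not on the number of steps.

## 2 Communicative MARL with Masked Policies

**Dec-POMDP Model.** As in [1], there are $N$ agents in a partially observable environment. Each receives $n=N-1$ messages per step from an arbitrary message space $\mathcal M$. The horizon is finite or infinite.

We collect all randomness of the environment, the communication protocol and the action sampling in a *seed* $\zeta$. Given the seed, the states, observations, benign messages and rewards are determined by the outputs the agents have produced so far. No regularity of the dynamics or rewards is assumed.

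**Acting Policy with Masks.** An agent's history $\tau_t$ consists of its own observations and its earlier outputs and actions. Received messages enter separately, each with a weight.

**Definition 2.1 (Masked Policy).** Let $d,W\ge1$. A *$(d,W)$-masked policy* produces the output
$$a_t=\pi\big(\tau_t,\ (\mathbf m_s,\mathbf w_s)_{\max(1,t-W+1)\le s\le t}\big)\in\mathbb R^d$$
from messages $\mathbf m_s\in\mathcal M^n$ and masks $\mathbf w_s\in[0,1]^n$. It must satisfy two conditions.

- **(P1)** For fixed history and messages, $\pi$ is jointly continuous in the masks.
- **(P2)** If $w_{s,j}=0$, then $\pi$ does not depend on $m_{s,j}$.

**Remarks.** (1) Any continuous network that sees each message only through $w_j\phi(m_j)$ and $w_j$ qualifies, for any encoder $\phi$. Continuity in the messages or the history is not required.

(2) The output may be an action or the parameters of an action distribution. A stochastic policy on $M$ discrete actions has $d=M-1$.

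(3) Anything the agent stores or forwards that depends on received messages counts as output. A recurrent policy with a $d_a$-dimensional action and a $d_h$-dimensional hidden state has $W=1$ and $d=d_a+d_h$.

(4) A policy with unrestricted memory over $H$ steps has $W=H$.

## 3 Problem Formulation: Communication Attacks versus Fading

**The Threat Model.** Let $1\le C\le n$, and let $\mathcal B$ be the family of $C$-element subsets of $[n]$. At each step $t$, and for each victim, a *$C$-attack* picks $B_t\in\mathcal B$ and replaces the messages indexed by $B_t$ arbitrarily. It may leave some of them unchanged. The attacker may know the seed and the defense, and $B_t$ may change over time. We write $\mathbf m_t$ for the benign messages and $\widetilde{\mathbf m}_t$ for the received ones.

**The Benchmark.** Let $\mathcal W_E$ be the set of masks in $[0,1]^n$ with at most $E$ entries below 1. An *$E$-fading* assigns a mask in $\mathcal W_E$ to each victim and step, and leaves all message contents benign. A message keeps its weight for as long as it stays in the context window. At least $k=n-E$ messages have full weight, so $k$ plays the role of the ablation size of [1].

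**Goal: Exact Simulation.** A *defense* chooses outputs using only $\pi$, $C$, the agent's history and the messages received so far. We seek the least $E$ for which a defense can make every $C$-attacked trajectory an $E$-faded trajectory of $\pi$. A trajectory records the states, observations, benign messages, outputs, actions and rewards.

## 4 Provably Robust Defense with the Optimal Budget

Section 4.1 describes the defense and Section 4.2 gives its certificates. Section 4.3 shows that the budget is optimal, and Section 4.4 discusses extensions. Proofs are in Appendix A. Throughout, $Q=(d+1)^W$.

### 4.1 Viable Output Selection

The main idea is to choose an output that has an explanation under every hypothesis about which messages were forged. The agent never has to decide which hypothesis is true.

**Parametrizing the Masks.** Let $Y=\mathbb{RP}^Q$, viewed as the nonzero real polynomials of degree at most $Q$ up to scaling. Pick distinct reals $c_B$ for $B\in\mathcal B$. Let $Y_B\subset Y$ be the hyperplane of polynomials that vanish at $c_B$.

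**Lemma 4.1 (Mask Family).** *There is a continuous map $\mathbf w:Y\to\mathcal W_{QC}$ such that $w_j(y)=0$ whenever $y\in Y_B$ and $j\in B$.*

A point of $Y^t$ thus describes the masks of $t$ steps. Call a continuous map on $Y^t$ *local* if it depends only on the last $\min(t,W)$ coordinates.

**Definition 4.2 (Complete Set).** A set $Z\subseteq Y^t$ is *complete* if it meets $Y_{B_1}\times\dots\times Y_{B_t}$ for all $B_1,\dots,B_t\in\mathcal B$.

The defense keeps complete the set of mask sequences that explain its past outputs. It must also leave room for later steps, which the next definition expresses.

**Definition 4.3 (Cover Tree and Viable Set).** A *cover tree from time $t$* is a finite rooted tree with its root at level $t$ and all leaves at a common level $H\ge t$. Children lie one level below their parent, and level numbers increase downward. Each non-root node $\mu$ at level $s$ carries a local function $g_\mu:Y^s\to[0,1]$. For the children of any one internal node, at every point,

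- at least one of their functions equals 1, and
- at most $d+1$ of their functions are nonzero.

For a leaf $\ell$, let $Z_\ell\subseteq Y^H$ be the set on which all functions on the path to $\ell$ equal 1. A compact set $Z\subseteq Y^t$ is *viable* if every cover tree from time $t$ has a leaf $\ell$ for which $(Z\times Y^{H-t})\cap Z_\ell$ is complete.

The one-node tree shows that every viable set is complete.

**Theorem 4.4 (Sequential Central Point Theorem).**

*(a) The one-point set $Y^0$ is viable.*

*(b) Let $Z\subseteq Y^t$ be viable and let $f:Y^{t+1}\to\mathbb R^d$ be local. Then the set of $a\in\mathbb R^d$ for which $\{y\in Z\times Y: f(y)=a\}$ is viable is nonempty and compact.*

In words, suppose local maps $f_1,f_2,\dots$ are revealed one at a time, each possibly depending on our earlier answers. Then we can answer with values $a_1,a_2,\dots$ so that the joint level set is complete at all times.

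**Algorithm 1 (Defending Phase).** Start from $Z_0=Y^0$. At each step $t$:

1. Receive $\widetilde{\mathbf m}_t$ and update $\tau_t$.
2. Form $f_t(y_1,\dots,y_t)=\pi\big(\tau_t,(\widetilde{\mathbf m}_s,\mathbf w(y_s))_s\big)$, where $s$ ranges over the window.
3. Output the lexicographically least $a_t$ for which $Z_t=\{y\in Z_{t-1}\times Y:f_t(y)=a_t\}$ is viable.

By (P1) each $f_t$ is local, so Theorem 4.4 shows that this rule is always defined.

### 4.2 Robustness Certificates

**Theorem 4.5 (Trajectory Certificate).** *Let any set of agents apply Algorithm 1 to their $(d,W)$-masked policies. For every environment, seed and $C$-attack on these agents, there is a $QC$-fading with the following two properties.*

1. *Its masks vanish on all attacked messages.*
2. *Under this fading and the same seed, the original policies produce exactly the trajectory that the defended agents produce under the attack.*

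**Corollary 4.6 (Reward Certificate).** *In the setting of Theorem 4.5, let $J$ be any real function of the trajectory, such as the discounted return. For every seed $\zeta$,*
$$\inf_{C\text{-attacks}}J(\text{defended agents};\zeta)\ \ge\ \inf_{QC\text{-fadings}}J(\text{original policies};\zeta).$$

**Remarks.** (1) There is no consensus condition, failure probability or discrepancy term. Any safety property that holds under all $QC$-fadings holds under all $C$-attacks.

(2) The right-hand side involves no adversarial message content. It can be studied in a clean simulator, without a model of what an attacker might say.

(3) As in the discrete reward certificate of [1], the benchmark is a worst case over ablations. Good average performance under random dropout is a weaker property.

When $W=1$, the defense has a simpler form. Put
$$\mathcal A_B(\tau,\mathbf m)=\{\pi(\tau,\mathbf m,\mathbf w):\ \mathbf w\in\mathcal W_{(d+1)C},\ w_j=0\text{ for all }j\in B\}.$$

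**Corollary 4.7 (Action Certificate).** *For a $(d,1)$-masked policy, the set $\bigcap_{B\in\mathcal B}\mathcal A_B(\tau,\widetilde{\mathbf m})$ is always nonempty. Outputting any point of it at every step gives the conclusion of Theorem 4.5, and the mask of step $t$ can be chosen at step $t$.*

The sets $\mathcal A_B$ need not be convex. The certified output is a value of the policy itself.

### 4.3 The Optimal Ablation Size

**Theorem 4.8 (Matching Lower Bound).** *Let $d,W,C\ge1$ and $n\ge QC$. There is an environment with horizon $W$, actions in $\mathbb R^d$ and total reward in $\{0,1\}$ in which both of the following hold.*

1. *Some $(d,W)$-masked policy, piecewise linear in its masks, earns reward 1 for every seed and every $(QC-1)$-fading.*
2. *There is a $C$-attack, active only at the first step, under which every policy earns expected reward at most*
$$\frac{Q-1}{\lfloor n/C\rfloor}<1 .$$
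*This includes randomized, discontinuous policies with unlimited memory that know the environment.*

Hence the largest ablation size for which Corollary 4.6 can hold for all environments and all $(d,W)$-masked policies is exactly
$$k=n-(d+1)^WC .$$
For fixed $d,W,C$, the bound in item 2 tends to zero as $n$ grows. Allowing an additive loss of any fixed $\varepsilon<1$ therefore does not reduce the budget in large teams.

Two features of the benchmark are also unavoidable. The masks must be allowed to be fractional. For $W\ge2$, they must also be allowed to depend on later randomness.

**Proposition 4.9 (Weaker Benchmarks Fail).** *Let $r\ge1$, $E<(r+1)C$ and $K=\lfloor n/C\rfloor>r$. There are environments with rewards in $\{0,1\}$ of the following two kinds.*

*(a) A $(1,1)$-masked policy earns 1 under every $E$-fading with $0/1$ masks. Under some $C$-attack, every policy earns at most $r/K$ in expectation.*

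*(b) A $(1,2)$-masked policy earns at least $1-\frac{r-1}{K-1}$ in expectation under every $E$-fading chosen without knowledge of future randomness. Under some $C$-attack, every policy earns at most $1/2$ in expectation.*

Since $r$ is arbitrary, no budget independent of $n$ works for either weaker benchmark.

### 4.4 Extensions

**Policies Trained with Hard Ablation.** Let $\hat\pi$ read $k$ messages, as in [1]. Let $\mathcal A_{\rm benign}$ be the set of its actions on benign $k$-subsets. In the manner of the Lovász extension [21], define
$$\pi(\tau,\mathbf m,\mathbf w)=\int_0^1\hat\pi(\tau,\mathbf m_{S(\lambda)})\,d\lambda .$$
Here $S(\lambda)$ consists of the first $k$ indices with $w_j\ge\lambda$, and the integrand is a fixed action if there are fewer than $k$.

This is a masked policy. On benign messages and masks in $\mathcal W_{n-k}$, its values lie in $\operatorname{conv}\mathcal A_{\rm benign}$. Corollary 4.7 therefore certifies:

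- a point of $\operatorname{conv}\mathcal A_{\rm benign}$ when $k\le n-(d+1)C$;
- a point of the bounding box used in [1] when $k\le n-2C$, by treating each coordinate separately;
- an element of $\mathcal A_{\rm benign}$ for $M$ discrete actions when $k\le n-MC$, by viewing the actions as vertices of a simplex.

These convex special cases also follow from Helly's theorem.

**Computation for $W=1$.** Suppose $\pi$ is $L$-Lipschitz in the mask for the sup norm, with $L>0$. Let $E=(d+1)C\le n$ and $q=\lceil 2L/\varepsilon\rceil$. Evaluate $\pi$ on the masks of $\mathcal W_E$ whose entries are multiples of $1/q$. There are at most $\binom nE(q+1)^E$ of them. Output any computed value that, for every $B$, is within $\varepsilon$ of a computed value whose mask vanishes on $B$.

Such a value exists. Take a point of the intersection in Corollary 4.7, choose one mask witnessing it for each $B$, and round these masks down to the grid. Each value moves by at most $\varepsilon/2$. The output is thus within $\varepsilon$ of an exact benign output, and the number of evaluations is polynomial in $n$ for fixed $d$ and $C$.

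**Other Threat Models and Output Spaces.** The proofs of Theorems 4.4 and 4.5 work for any family $\mathcal B$ of corruptible sets. The down-weighted messages of a step then lie in a union of $Q$ members of $\mathcal B$. The proofs also allow outputs in any metric space whose compact subsets have covering dimension at most $d$, such as a $d$-dimensional sphere or rotation group.

## 5 Related Work

**Certified Robustness.** Randomized ablation is due to Levine and Feizi [2]. Sun et al. [1] brought it to communicating agents, and we take from them the threat model and the goal of certifying benign behavior. Policy smoothing [8, 9] certifies rewards against norm-bounded perturbations. PatchCleanser [10] derives robustness of a classifier to one patch from correctness under two masks.

**Deletion versus Corruption.** In coding theory one error costs two erasures, and Lemma 4.1 uses the same root-counting fact as Reed–Solomon codes. Resilience [13] derives robust estimation from stability under deletion. Linder et al. [11] and Steinke and Steinke [12] privately evaluate a real-valued black-box function from its values on large subsets. These works also ablate an additive number of inputs, and they concern the accuracy of a single estimate.

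**Byzantine Aggregation and Simulation.** The factor $d+1$ is familiar from Byzantine vector consensus [14, 15], where the output must lie in the convex hull of the honest inputs. Helly numbers play this role in other convexity spaces [16]. Translations from benign to Byzantine failures [17, 18] add communication and can leave faulty parties free to choose their own inputs. Our defense adds no communication, and forged contents are absent from the simulated execution. Kane et al. [19] study online robust mean estimation with a metric error guarantee.

**Topological Central Points.** The closest mathematical work is Karasev's theorem [3]. It states that under any continuous map from a simplex of dimension $(d+1)C$ to a $d$-dimensional metric space, the images of all faces of codimension $C$ share a point. Its proof maps a sphere onto the simplex and applies a lemma of Yang [4] on large fibers. Our use of projective space follows that idea. Corollary 4.7 is a short consequence of Lemma 4.1 and [5, Corollary 5].

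Iterating fiber arguments multiplies the loss at every step. This happens in Gromov's width inequality (see [6, Theorem 2.1]) and in the coordinate-by-coordinate construction of Yao and Yao [20]. Such an iteration would give a budget exponential in the horizon, and Theorem 4.4 removes that dependence. Lemma A.1 is a form of the classical Lusternik–Schnirelmann and skeleton-filtration argument, in the spirit of parametrized Borsuk–Ulam theorems [7]. To our knowledge, Theorems 4.4, 4.5 and 4.8 are new.

## 6 Conclusion

For policies that are continuous in a message mask, one forged message costs exactly $(d+1)^W$ down-weighted messages in the worst case. At this budget, an attack produces no trajectory that fading could not produce. One message below it, there are tasks on which fading is harmless and every defense almost always fails in a large team.

The certificate is informative when $n>(d+1)^WC$, so it favors large teams, low-dimensional outputs and short contexts. Algorithm 1 is an existence result, and we give no running-time bound for it. Finding efficient defenses for structured policy classes remains open.

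# Appendix

## A Technical Proofs

We use Čech cohomology with coefficients in $\mathbb F_2$ on compact metric spaces. It is homotopy invariant and agrees with simplicial cohomology on finite polyhedra. A class *vanishes on* a set if its pullback to that set is zero. Every class vanishes on the empty set. We use the following standard facts [22, Chapters 5–6].

- **(F1)** A class that vanishes on a closed set vanishes on some closed neighborhood of it.
- **(F2)** If closed sets $A_1,\dots,A_m$ cover $X$ and $\alpha_i\in H^*(X)$ vanishes on $A_i$ for each $i$, then $\alpha_1\cdots\alpha_m=0$.
- **(F3)** A class that vanishes on each of finitely many disjoint closed sets vanishes on their union.
- **(F4)** $H^*(Y^m)=\mathbb F_2[\omega_1,\dots,\omega_m]/(\omega_1^{Q+1},\dots,\omega_m^{Q+1})$, where $\omega_i$ is the degree-one generator of the $i$-th factor.

The complement $Y\setminus Y_B$ is homeomorphic to $\mathbb R^Q$, so a map into $Y$ that misses $Y_B$ is null-homotopic. This gives one more fact.

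- **(F5)** If a map $X\to Y$ pulls the generator $\omega$ back to a nonzero class, then its image meets every $Y_B$.

### A.1 Proof of the Sequential Central Point Theorem

**Lemma A.1 (Large Fibers over a Parameter Space).** *Let $p:X\to P$ be a continuous map from a compact metric space to a finite polyhedron of dimension at most $q+Q-1$. Let $\alpha\in H^1(X)$ and $\beta\in H^q(P)$ satisfy $\alpha^Q\,p^*\beta\ne0$. Then*
$$\Gamma=\{z\in P:\ \alpha\text{ does not vanish on }p^{-1}(z)\}$$
*is compact, and $\beta$ does not vanish on $\Gamma$.*

*Proof.* Let $z\notin\Gamma$. By (F1) and compactness of $X$, there is an open neighborhood $U_z$ of $z$ such that $\alpha$ vanishes on $p^{-1}(\overline{U_z})$. Hence $\Gamma$ is closed.

Suppose $\beta$ vanishes on $\Gamma$. By (F1) it vanishes on $\overline U$ for some open $U\supseteq\Gamma$. Triangulate $P$ so finely that the closed star of each vertex lies in $U$ or in some $U_z$. Let $L_0$ be the subcomplex of simplices contained in $U$. Let $L$ be the union of $L_0$ and the $(q-1)$-skeleton. The pair $(L,L_0)$ has no relative $q$-simplices, so $H^q(L)\to H^q(L_0)$ is injective. Thus $\beta$ vanishes on $L$.

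For each simplex $\sigma$, let $O_\sigma$ be the open star of its barycenter in the barycentric subdivision. These sets cover $P$, and those belonging to distinct simplices of equal dimension are disjoint. Choose compact sets $D_\sigma\subseteq O_\sigma$ that still cover $P$. The set $\bigcup_{\sigma\in L}O_\sigma$ deformation retracts onto $L$. Hence $\beta$ vanishes on $D_L=\bigcup_{\sigma\in L}D_\sigma$.

Now let $\sigma\notin L$. The closed star of any vertex of $\sigma$ contains both $\sigma$ and $O_\sigma$. Since $\sigma\not\subseteq U$, that star lies in some $U_z$. So $\alpha$ vanishes on $p^{-1}(D_\sigma)$. By (F3), $\alpha$ vanishes on each of the $Q$ closed sets
$$A_j=\bigcup_{\sigma\notin L,\ \dim\sigma=j}p^{-1}(D_\sigma),\qquad j=q,\dots,q+Q-1 .$$
Together with $p^{-1}(D_L)$, these cover $X$. By (F2), $\alpha^Qp^*\beta=0$, a contradiction. ∎

**Proof of Theorem 4.4(a).** Take a cover tree from time 0 with leaves at level $H$. We must find a leaf $\ell$ for which $Z_\ell$ is complete.

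We give every node its own copy of $Y$ and walk down the tree. Lemma A.1 eliminates one variable at each level. Since different subtrees have different variables, committing to one child costs nothing.

*Notation.* Extend every leaf by a chain of $W-1$ nodes carrying the constant function 1. Give each node $\nu$ a variable $x_\nu\in Y$, with generator $\omega_\nu$. For a node $\mu$ at level $s$, evaluate $g_\mu$ at the variables of its $s$ proper ancestors, listed from the root. Then siblings are evaluated at the same point. By locality, $g_\mu$ depends only on the variables of its $W$ nearest proper ancestors.

Let $T_\nu$ be the product of the copies of $Y$ belonging to $\nu$ and its descendants. Let $\beta_\nu=\prod_\mu\omega_\mu^Q$, with the product over the same nodes. By (F4), $\beta_\nu$ is a nonzero class of degree $\dim T_\nu$.

Let $\mathcal D_j(\nu)$ be the set of descendants $j$ levels below $\nu$, with $\mathcal D_0(\nu)=\{\nu\}$. Let $V_j(\nu)$ be the set of $v\in[0,1]^{\mathcal D_j(\nu)}$ such that

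- some coordinate of $v$ equals 1, and
- the paths from $\nu$ to the support of $v$ form a tree in which every node has at most $d+1$ children.

This is a union of closed faces of a cube. The support has at most $(d+1)^j$ elements and one coordinate equals 1, so
$$\dim V_j(\nu)\le(d+1)^j-1. \tag{1}$$

Finally, let $\nu$ have level $t$, and let $y\in Y^t$ and $x\in T_\nu$. For $\mu$ equal to or below $\nu$, say that $(y,x)$ *reaches* $\mu$ if all functions on the path from the root to $\mu$ equal 1. Here the proper ancestors of $\nu$ take the values $y_1,\dots,y_t$.

*Claim.* For each $0\le t\le H$ there are a node $\nu$ at level $t$ and a compact set $X\subseteq T_\nu\times V_{W-1}(\nu)$ such that:

- **(i)** $\beta_\nu$ does not vanish on $X$;
- **(ii)** if $(x,v)\in X$ and $v_\mu=1$, then $\{y\in Y^t:(y,x)\text{ reaches }\mu\}$ is complete.

The claim for $t=H$ finishes the proof. In that case $\nu$ is an original leaf, and $X$ is nonempty by (i). Pick $(x,v)\in X$ and $\mu$ with $v_\mu=1$. The complete set in (ii) is contained in $Z_\nu$.

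*Base case.* Let $\nu$ be the root. For $\mu\in\mathcal D_{W-1}(\nu)$, let $v_\mu(x)$ be the product of the functions on the path to $\mu$. The two conditions of Definition 4.3 give $v(x)\in V_{W-1}(\nu)$. Let $X$ be the graph of $v$. It projects homeomorphically onto $T_\nu$, which gives (i). A product of numbers in $[0,1]$ equals 1 only if every factor does, which gives (ii).

*Inductive step: eliminating $x_\nu$.* Let $(\nu,X)$ satisfy the claim at level $t<H$. Write $x=(x_\nu,x')$ with $x'\in T'=\prod_\lambda T_\lambda$, where $\lambda$ ranges over the children of $\nu$. Put $\beta'=\prod_\lambda\beta_\lambda$. Then $\beta_\nu=\omega_\nu^Q\beta'$ and $\deg\beta'=\dim T'$.

Let $\mu'\in\mathcal D_W(\nu)$ have parent $\mu$. Its $W$ nearest proper ancestors are the nodes from $\nu$ down to $\mu$. So $g_{\mu'}$ is a function on $T_\nu$. This is where locality is used. For $(x,v)\in X$, define
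$$v'_{\mu'}=v_\mu\,g_{\mu'}(x). \tag{2}$$
By Definition 4.3, $v'\in V_W(\nu)$. We obtain a continuous map
$$p:X\to P=T'\times V_W(\nu),\qquad p(x,v)=(x',v').$$
By (1), $\dim P\le\deg\beta'+Q-1$. By (i), $\omega_\nu^Q\,p^*\beta'\neq0$. Lemma A.1 and (F5) give a compact set $\Gamma\subseteq P$ on which $\beta'$ does not vanish, with the following property.

> **(∗)** For every point of $\Gamma$ and every $B\in\mathcal B$, the fiber of $p$ over that point contains some $(x,v)$ with $x_\nu\in Y_B$.

*Inductive step: choosing a child.* For each child $\lambda$, let $\Gamma_\lambda$ be the set of $(x',v')\in\Gamma$ such that $v'_{\mu'}=1$ for some $\mu'\in\mathcal D_{W-1}(\lambda)$. These closed sets cover $\Gamma$. Since $\prod_\lambda\beta_\lambda$ does not vanish on $\Gamma$, (F2) gives a child $\lambda$ for which $\beta_\lambda$ does not vanish on $\Gamma_\lambda$.

Let $X'$ be the image of $\Gamma_\lambda$ under the projection that keeps the coordinates of $T_\lambda$ and the weights indexed by $\mathcal D_{W-1}(\lambda)$. The retained weights include a 1 and inherit the branching condition. So $X'$ is a compact subset of $T_\lambda\times V_{W-1}(\lambda)$. If $\beta_\lambda$ vanished on $X'$, it would vanish on $\Gamma_\lambda$. This proves (i) for $(\lambda,X')$.

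For (ii), take a point of $X'$, a preimage $(x',v')\in\Gamma_\lambda$ of it, and $\mu'\in\mathcal D_{W-1}(\lambda)$ with $v'_{\mu'}=1$. Let $\mu$ be the parent of $\mu'$, and let $B_1,\dots,B_{t+1}\in\mathcal B$.

By (∗) there is $(x,v)\in X$ over $(x',v')$ with $x_\nu\in Y_{B_{t+1}}$. By (2), $v_\mu=1$ and $g_{\mu'}(x)=1$. By (ii) for $X$, there is $y\in Y_{B_1}\times\dots\times Y_{B_t}$ such that $(y,x)$ reaches $\mu$. It then also reaches $\mu'$.

The functions on the path to $\mu'$ involve only $y$, $x_\nu$ and coordinates of $T_\lambda$. The last of these are the coordinates of the given point of $X'$. Thus $(y,x_\nu)\in Y_{B_1}\times\dots\times Y_{B_{t+1}}$ is the point required by (ii). ∎

**Proof of Theorem 4.4(b).** Let $F=f(Y^{t+1})$, a compact subset of $\mathbb R^d$. Call $a$ *bad* if $\{y\in Z\times Y:f(y)=a\}$ is not viable. Every $a\notin F$ is bad, because the empty set is not complete.

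Let $a\in F$ be bad. There are a cover tree $\mathcal T_a$ from time $t+1$, with leaves at a level $H_a$, and a sequence $(B_s(\ell))_{s\le H_a}$ for each leaf $\ell$, such that $f\ne a$ everywhere on the compact set
$$K_\ell=(Z\times Y^{H_a-t})\cap Z_\ell\cap\prod_{s\le H_a}Y_{B_s(\ell)} .$$
Here $f$ is applied to the first $t+1$ coordinates. So $U_a=F\setminus\bigcup_\ell f(K_\ell)$ is an open neighborhood of $a$ in $F$. The same tree shows that all points of $U_a$ are bad. Hence the values that are not bad form a compact set.

Suppose every $a\in F$ is bad. Since $F$ has covering dimension at most $d$, the cover $\{U_a\}$ has a finite open refinement in which no point lies in more than $d+1$ sets. Take a subordinate partition of unity $(\psi_j)$, with $\{\psi_j>0\}\subseteq U_{a_j}$, and put $\varphi_j=\psi_j/\max_i\psi_i$. At each point of $F$, some $\varphi_j$ equals 1 and at most $d+1$ are nonzero.

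Build a cover tree from time $t$ as follows. The root has one child for each $j$, carrying the local function $\varphi_j\circ f$. Identify that child with the root of a copy of $\mathcal T_{a_j}$. Bring all leaves to a common level $H$ by appending chains that carry the constant 1.

Consider the leaf that extends a leaf $\ell$ of $\mathcal T_{a_j}$. Suppose $y\in Z\times Y^{H-t}$ makes all functions on its path equal to 1 and satisfies $y_s\in Y_{B_s(\ell)}$ for all $s\le H_{a_j}$. Then $f(y)\in f(K_\ell)$. Also $\varphi_j(f(y))=1$, so $f(y)\in U_{a_j}$. These two sets are disjoint, so no such $y$ exists. Hence no leaf gives a complete set, contradicting the viability of $Z$. ∎

### A.2 Proofs of the Certificates

**Proof of Lemma 4.1.** A nonzero polynomial of degree at most $Q$ has at most $Q$ roots. So no point of $Y$ lies in $Q+1$ of the hyperplanes $Y_B$. Fix a metric on $Y$. By compactness there is $\delta>0$ such that every point is at distance less than $\delta$ from at most $Q$ of them. Put
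$$w_j(y)=\min\Big\{1,\ \min_{B\ni j}\operatorname{dist}(y,Y_B)/\delta\Big\}.$$
This is continuous, and it vanishes on $Y_B$ when $j\in B$. The indices with $w_j(y)<1$ lie in a union of at most $Q$ members of $\mathcal B$. ∎

**Proof of Theorem 4.5.** Fix the seed and the attack, and run the defended agents. Consider one of them, with attacked sets $B_1,B_2,\dots$. Every $Z_t$ is complete. So the sets
$$\{y\in Y^{\mathbb N}:\ (y_1,\dots,y_t)\in Z_t\cap(Y_{B_1}\times\dots\times Y_{B_t})\}$$
are nonempty, compact and decreasing in $t$. Choose $y$ in their intersection, and give this agent the masks $\mathbf w(y_t)$. Do the same for every defended agent. By Lemma 4.1, this is a $QC$-fading that vanishes on the attacked messages.

The vectors $\mathbf m_s$ and $\widetilde{\mathbf m}_s$ differ only on $B_s$. By (P2), for every $t$,
$$a_t=f_t(y_1,\dots,y_t)=\pi\big(\tau_t,(\widetilde{\mathbf m}_s,\mathbf w(y_s))_s\big)=\pi\big(\tau_t,(\mathbf m_s,\mathbf w(y_s))_s\big). \tag{3}$$

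Now run the original policies with this fading and the same seed. Suppose all outputs before step $t$ agree in the two runs. Then the histories and benign messages up to step $t$ agree, and by (3) so do the outputs at step $t$. By induction the two trajectories coincide. ∎

Corollary 4.6 follows because every attacked trajectory is a faded trajectory with the same seed.

**Proof of Corollary 4.7.** Apply Theorem 4.4 with $W=1$, $Z=Y^0$ and $f(y)=\pi(\tau,\widetilde{\mathbf m},\mathbf w(y))$. Some fiber $f^{-1}(a)$ meets every $Y_B$, so $a\in\bigcap_B\mathcal A_B(\tau,\widetilde{\mathbf m})$.

If $B_t$ is the attacked set, then $\mathcal A_{B_t}(\tau_t,\widetilde{\mathbf m}_t)=\mathcal A_{B_t}(\tau_t,\mathbf m_t)$ by (P2). A mask explaining $a_t$ can therefore be chosen from $\tau_t$, $\mathbf m_t$, $B_t$ and $a_t$ alone. The induction above then applies. ∎

### A.3 Proofs of the Lower Bounds

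**A Common Message Structure.** Let $K=\lfloor n/C\rfloor$, and fix disjoint groups $G_1,\dots,G_K$ of $C$ senders each. A hidden location $\theta$ is uniform on $[K]$. At step 1, the senders in $G_\theta$ send 1 and all others send 0. All later messages are 0. The attack replaces the $C$ ones by zeros, so the attacked messages carry no information about $\theta$.

From the messages and mask of step 1, define for $j\in[K]$
$$s_j=\max_{i\in G_j}w_im_i,\qquad z_j=1-\max_{i\in G_j}w_i,\qquad u_j=s_j+\min\Big\{z_j,\ 1-\max_l s_l\Big\}.$$
The vector $u$ is continuous and piecewise linear in $\mathbf w$. It ignores messages of weight zero.

**Lemma A.2 (Fading Leaves a Short List).** *Let $r\ge1$. Suppose the messages are benign and fewer than $(r+1)C$ weights are below 1. Then $u\in[0,1]^K$, $u_\theta=1$, and $u$ has at most $r$ nonzero entries.*

*Moreover, put $U_j=u_1+\dots+u_j$, and let $\operatorname{clip}$ denote projection onto $[0,1]$. Then the numbers*
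$$x_l=1+\sum_{j=1}^K\operatorname{clip}\big(l(r-1)+1-rU_j\big),\qquad l=1,\dots,r,$$
*satisfy $x_1\le\dots\le x_r$, and one of them equals $\theta$.*

*Proof.* We have $s_\theta=1-z_\theta$, and $s_j=0$ for $j\ne\theta$. Hence $u_\theta=1$, and $u_j=\min\{z_j,z_\theta\}$ for $j\ne\theta$.

If $z_\theta=0$, only $u_\theta$ is nonzero. Otherwise the support of $u$ lies in $\{j:z_j>0\}$. Each such group has all $C$ of its weights below 1, so there are at most $r$ of them.

Each summand of $x_l$ is nondecreasing in $l$, so the list is sorted. Let $b=rU_{\theta-1}$, with $U_0=0$. Then $0\le b\le r(r-1)$ and $rU_\theta=b+r$. There is $l\in[r]$ with
$$b\le l(r-1)\le b+r-1 .$$
Take $l=1$ if $r=1$, and $l=\max\{1,\lceil b/(r-1)\rceil\}$ otherwise. For this $l$, the summands with $j<\theta$ equal 1 and those with $j\ge\theta$ equal 0. So $x_l=\theta$. ∎

**Proof of Theorem 4.8.** Use the message structure above. At each of $W$ steps, the victim outputs $d$ real *probes*. If a probe is at distance less than $1/2$ from $\theta$, the victim earns 1 and the episode ends. Otherwise it earns 0 and observes how many of its probes are smaller than $\theta$.

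*Item 1.* Apply Lemma A.2 with $r=Q-1$. The messages and mask of step 1 stay in the window for all $W$ steps. So the policy can compute the same list $x_1,\dots,x_r$ at each step, and it performs a $(d+1)$-ary search on this list.

Let $q_t=(d+1)^{W-t}$. Let $j_s\in\{0,\dots,d\}$ be the feedback from step $s$, and put $o_t=\sum_{s<t}j_sq_s$. At step $t$ the policy outputs
$$\big(x_{o_t+q_t},\ x_{o_t+2q_t},\ \dots,\ x_{o_t+dq_t}\big).$$
The indices lie in $[r]$ and depend only on the history. So this is a $(d,W)$-masked policy, and it is piecewise linear in the masks.

Fix $l$ with $x_l=\theta$. We claim that, as long as the victim has not won,
$$o_t<l<o_t+(d+1)q_t .$$
This holds at $t=1$. If step $t<W$ fails, the first $j_t$ probes are smaller than $x_l$ and the others are larger. Since the list is sorted, $o_t+j_tq_t<l<o_t+(j_t+1)q_t$. This is the claim for $t+1$.

At $t=W$ we have $q_t=1$, and all $d$ remaining indices are probed. So the policy always wins.

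*Item 2.* Fix the internal randomness of an arbitrary policy. Under the attack, its probes depend only on the feedback so far. There are at most $(d+1)^{t-1}$ feedback sequences before step $t$. For each of them, the probes win for at most $d$ values of $\theta$. The policy therefore wins for at most
$$\sum_{t=1}^Wd(d+1)^{t-1}=Q-1$$
of the $K$ values. Averaging over its randomness gives the bound $(Q-1)/K$. This is less than 1 because $K\ge Q$. ∎

**Proof of Proposition 4.9.** Both parts use the same message structure and the same attack.

(a) There is one step. Label the subsets of $[K]$ of size at most $r$ by distinct positive integers. The reward is 1 exactly when the output is the label of a set containing $\theta$.

On $0/1$ masks, let the policy output the label of the support of $u$, or 0 if that support is too large. Extend it multilinearly to all masks. The extension satisfies (P1) and (P2), and by Lemma A.2 it wins under every $0/1$ mask in $\mathcal W_E$. Under the attack, the output is independent of $\theta$ and wins for at most $r$ of its $K$ values.

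(b) There are two steps, and the first output is ignored. After step 1, a decoy $\theta'$ is drawn uniformly from $[K]\setminus\{\theta\}$. The victim sees $\theta$ and $\theta'$ in a random order $(i,j)$. It wins if its output is positive and $\theta=i$, or negative and $\theta=j$.

The policy that outputs $u_i-u_j$ wins unless $u_{\theta'}=1$. By Lemma A.2, this happens for at most $r-1$ decoys. If the first mask is chosen before the decoy is drawn, the failure probability is at most $(r-1)/(K-1)$. Under the attack, the two candidates are equally likely given the victim's view, so no policy wins with probability above $1/2$. ∎
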